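\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\ccc}{\mathbf{c}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Lead}{Lead}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Leading strategies from master strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A prediction strategy is ``leading'' for a benchmark class
  if the excess loss of each benchmark strategy
  is approximately equal to its cumulative divergence $D$ from the leading strategy.
  For reproducing kernel Hilbert spaces,
  Vovk constructed leading strategies with an approximation error of order $\sqrt N$ over $N$ rounds.
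  We show that any strategy with regret $R$ can be converted into a leading strategy
  with error of order $\sqrt{RD}+R$, up to an iterated logarithm.
  The benchmark class is arbitrary, provided its predictions are bounded away
  from the ends of the observation interval; this proviso cannot be dropped.
  A converse shows that, for every such class,
  the best trade-off between relative and additive error
  is governed by the minimax regret for a shrunken copy of the class.
  For Hilbert spaces we give a strategy that keeps Vovk's bounds
  and also satisfies a bound of the new kind.
  The results cover the quadratic loss, the log loss,
  and Bregman divergences and proper scoring rules
  whose curvature is bounded above and below.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\FFF$ be a benchmark class of prediction strategies.
A \emph{master strategy} for $\FFF$ is one that never loses much more than any $F\in\FFF$.
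Vovk \cite{leading} introduced a more demanding notion.
For a \emph{leading strategy},
the excess loss of every $F\in\FFF$ must be close, from both sides,
to the cumulative divergence $D$ between the predictions of the two strategies.
We call the difference between these two quantities the \emph{defect}.
The main results of \cite{leading} bound the defect after $N$ rounds by $O(\sqrt N)$
when the benchmark class is given by a reproducing kernel Hilbert space (RKHS).

Such a bound does not resolve values of $D$ below $\sqrt N$,
although master strategies often have a much smaller regret, such as $O(\ln N)$.
It also relies on the geometry of the class.
In this paper we remove both limitations.
Given any master strategy, used as a black box, with regret $R$,
we construct a leading strategy whose defect is, essentially, $O(\sqrt{RD}+R)$.
The excess loss is therefore $(1+o(1))D$ as soon as $D\gg R+1$.
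It is remarked in \cite{leading} that it is unclear
whether techniques other than defensive forecasting can produce leading strategies.
Our construction shows that any technique can be used to do the learning;
defensive forecasting is only needed for the conversion.

We begin with the quadratic loss function (\S\ref{sec:quadratic}),
for which the statements are simplest.
The general results, Theorems \ref{thm:main}--\ref{thm:RKHS},
are stated for Bregman divergences in \S\ref{sec:bregman}
and carried over to scoring rules in \S\ref{sec:proper}.
Section \ref{sec:related} gives two consequences and reviews the literature.
All proofs are postponed to \S\ref{sec:proofs},
and \S\ref{sec:conclusion} lists some open problems.

The main new tool is a simulation (Lemmas \ref{lem:step} and \ref{lem:mixture}).
We run the master strategy on random fictitious observations,
drawn from a slightly biased version of its own predictions.
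The resulting random strategy can be used in place of a prior distribution
that gives weight $e^{-O(R)}$ to each benchmark strategy.

\section{Quadratic-loss regression}\label{sec:quadratic}

We use the protocol and terminology of \cite{leading}.
On each round $n=1,2,\dots$,
Reality presents side information $x_n\in\mathbf{X}$,
Predictor outputs $\mu_n\in\mathbf{P}$,
and Reality reveals the observation $y_n\in\mathbf{Y}$;
Predictor's loss is $\lambda(y_n,\mu_n)$.
A \emph{prediction strategy} $F$ maps each \emph{situation}
$s_n=(x_1,y_1,\dots,x_{n-1},y_{n-1},x_n)$
to a prediction $\phi_n:=F(s_n)\in\mathbf{P}$.
Strategies are deterministic, and nothing is assumed about Reality.

Given a divergence $d$ between predictions,
the \emph{cumulative divergence} and the \emph{defect} of $F$ are
\begin{align*}
  D_N(F)&:=\sum_{n=1}^N d(\mu_n,\phi_n),\\
  \Delta_N(F)&:=\sum_{n=1}^N\lambda(y_n,\mu_n)+D_N(F)-\sum_{n=1}^N\lambda(y_n,\phi_n).
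\end{align*}
Predictor's \emph{regret} to $F$ is thus $\Delta_N(F)-D_N(F)$.
In this section, except in its last subsection,
$\mathbf{Y}=\mathbf{P}=[0,1]$ and $\lambda(y,\mu)=d(y,\mu)=(y-\mu)^2$.

A small regret does not imply a small defect.
If the benchmark strategies are the constants $0.4$ and $0.6$ and all observations are $1$,
a master strategy may settle on $0.6$.
The other constant then loses an extra $0.2$ per round,
while its divergence grows by only $0.04$.

\subsection*{Converting a master strategy}

For a prediction strategy $M$ and numbers $\phi_1,\dots,\phi_N\in\mathbf{P}$ put
\begin{equation}\label{eq:R}
  R_N^M(\phi):=\max_{z\in\{0,1\}^N}\sum_{n=1}^N
  \Bigl(\lambda\bigl(z_n,M(x_1,z_1,\dots,x_{n-1},z_{n-1},x_n)\bigr)-\lambda(z_n,\phi_n)\Bigr).
\end{equation}
This is the worst regret of $M$ to the sequence $\phi$
when the side information is kept and the observations are replaced by arbitrary bits.
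It is non-negative, as we see by drawing the $z_n$ independently with means $\phi_n$.
Call $F$ \emph{exogenous} if $F(s_n)$ depends only on $x_1,\dots,x_n$.
For such $F$, any worst-case bound on the regret of $M$ is a bound on (\ref{eq:R}).
Other strategies become exogenous if the relevant past observations are included in $x_n$.

For $\gamma\in(0,1/2)$ we write $I_\gamma:=[\gamma,1-\gamma]$.

\begin{proposition}\label{prop:main}
  Let $M$ be any prediction strategy and $\gamma\in(0,1/2)$.
  Predictor can ensure that,
  for all $N$ and all $F$ with $\phi_1,\dots,\phi_N\in I_\gamma$,
  \[
    |\Delta_N(F)|\le3\sqrt{\Lambda D_N(F)}+\Lambda,
    \qquad
    \Lambda:=\frac2\gamma R^M_N(\phi)+\ln\bigl(4+2\ln(1+D_N(F))\bigr).
  \]
\end{proposition}

No benchmark class appears in this statement.
Whatever adaptivity $M$ has
(to the norm of $F$, to its smoothness, or to the side information)
is inherited by the leading strategy.

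\subsection*{The price of leading}

Let $\FFF$ be a non-empty class of exogenous strategies and $\epsilon\in[0,1]$.
Define
\begin{align*}
  \Reg_N(\FFF)&:=\inf\sup\bigl(\Delta_N(F)-D_N(F)\bigr),\\
  \Lead_N(\epsilon,\FFF)&:=\inf\sup\bigl(|\Delta_N(F)|-\epsilon D_N(F)\bigr),
\end{align*}
where $\inf$ is over Predictor's strategies
and $\sup$ is over Reality's moves and $F\in\FFF$.
The first quantity is the minimax regret.
The second is the smallest additive error with which the excess loss of every $F\in\FFF$
can be kept between $(1-\epsilon)D_N(F)$ and $(1+\epsilon)D_N(F)$.
Let $t\circ\FFF:=\{\frac12+t(F-\frac12):F\in\FFF\}$
be the class shrunk by the factor $t$.

\begin{proposition}\label{prop:price}
  Let the strategies in $\FFF$ take values in $[1/4,3/4]$.
  For all $N$,
  \begin{align}
    \Reg_N(\FFF)&\le\Lead_N(\epsilon,\FFF)\le\frac{8\Reg_N(\FFF)+1/2}{\epsilon},
    &&0<\epsilon\le1,\label{eq:price1}\\
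    \frac{\Reg_N(4\epsilon\circ\FFF)}{16\epsilon}
    &\le\Lead_N(\epsilon,\FFF)\le\frac{8\Reg_N(4\epsilon\circ\FFF)+1/2}{\epsilon},
    &&0<\epsilon\le\tfrac18.\label{eq:price2}
  \end{align}
\end{proposition}

By (\ref{eq:price1}), leading with a fixed relative error costs the same as mastering,
up to constants.
By (\ref{eq:price2}), the dependence on $\epsilon$ is determined
to within a universal factor whenever $\Reg_N(4\epsilon\circ\FFF)\ge1$.
Taking $\epsilon=1/(4\sqrt N)$ and using $D_N(F)\le N$,
we also obtain the purely additive error studied in \cite{leading}: for $N\ge4$,
\[
  \tfrac14\Reg_N(N^{-1/2}\circ\FFF)
  \le\frac{\Lead_N(0,\FFF)}{\sqrt N}
  \le32\Reg_N(N^{-1/2}\circ\FFF)+3.
\]
The left-hand side is bounded away from zero
already for the two constants $1/4$ and $3/4$ (let Reality toss a fair coin).
So a bound that goes below $\sqrt N$ has to depend on $D_N(F)$.

Known regret bounds can now be substituted into (\ref{eq:price1}).
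By \cite[Theorem~1]{RS}, the minimax regret is $O(\ln|\FFF|)$
for a finite class of functions of $x_n$.
For a class with sup-norm entropy $O(\delta^{-p})$ at scale $\delta$
it is $O(N^{p/(p+2)})$ if $p<2$ and $O(N^{1-1/p})$ if $p>2$.
Bounded subsets of the Sobolev space $W^{s,q}([0,1]^k)$,
where $q\ge2$ and $s>k/q$, have $p=k/s$ \cite{BS}.
For fixed $\epsilon$ their additive error is therefore
$O(N^{k/(2s+k)})$ if $s>k/2$ and $O(N^{1-s/k})$ if $s<k/2$.
Both exponents are smaller than the exponent $1-1/q$
in Propositions 2 and 3 of \cite{leading}.

\subsection*{Predictions near the boundary}

The factor $1/\gamma$ in Proposition \ref{prop:main} has the right order.

\begin{proposition}\label{prop:margin}
  Let $\gamma\in(0,1/4]$, $k\in\{1,2,\dots\}$, and $N=k(\lceil4/\gamma^2\rceil+1)$.
  There is a class $\FFF$ of exogenous strategies with values in $I_\gamma$ such that
  \[
    \Reg_N(\FFF)\le12\gamma k,
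    \qquad
    \Lead_N(1/8,\FFF)\ge k/20.
  \]
\end{proposition}

With $\gamma=1/k$, the regret is at most $12$
whereas the price of leading is at least of order $N^{1/3}$.
Without a margin, leading can be polynomially harder than mastering.

\subsection*{An efficient conversion}

The strategy of Proposition \ref{prop:main} follows exponentially many runs of $M$.
Two runs suffice if $M$ is a master strategy for a shrunken class.
In this case no margin is needed, and the observations may be vectors.

\begin{proposition}\label{prop:two}
  Let $\mathbf{Y}=\mathbf{P}$ be the closed unit ball of a non-zero real Hilbert space,
  $\lambda(y,\mu)=d(y,\mu)=\|y-\mu\|^2$, and $\epsilon\in(0,1]$.
  Let $\FFF$ be a class of exogenous strategies,
  and let the regret of $M$ to $(\epsilon/3)F$ over $N$ rounds
  be always at most $R$, for every $F\in\FFF$.
  Using two copies of $M$ and a bounded number of further vector operations per round,
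  Predictor can ensure
  \[
    |\Delta_N(F)|\le\epsilon D_N(F)+\frac{9R+23}{\epsilon},
    \qquad F\in\FFF.
  \]
\end{proposition}

If $\FFF$ is convex and contains $0$,
any master strategy for $\FFF$ itself can serve as $M$.

\section{Bregman divergences}\label{sec:bregman}

Let $\mathbf{Y}=\mathbf{P}=[0,1]$,
and let $\Psi$ be strictly convex and continuously differentiable on $[0,1]$.
We call $g:=\Psi'$ the \emph{slope} and set
\[
  \lambda(y,\mu)=d(y,\mu):=\Psi(y)-\Psi(\mu)-g(\mu)(y-\mu).
\]
(That $\mathbf{P}$ is an interval and $g$ is continuous
is implicit in \cite[Theorem~1]{leading}, whose proof uses defensive forecasting.)
The first two theorems assume that, for some $0<m\le L$,
\begin{equation}\label{eq:curvature}
  m\le\frac{g(p')-g(p)}{p'-p}\le L,
  \qquad p\ne p'.
\end{equation}

\begin{theorem}\label{thm:main}
  Assume (\ref{eq:curvature}).
  Let $M$ be any prediction strategy and $\gamma\in(0,1/2)$.
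  Predictor can ensure that,
  for all $N$ and all $F$ with $\phi_1,\dots,\phi_N\in I_\gamma$,
  \[
    |\Delta_N(F)|\le3\sqrt{\Lambda D_N(F)}+\Lambda,
  \]
  where
  \[
    \Lambda:=\frac{2L}{m\gamma}R^M_N(\phi)
    +\frac L2\ln\Bigl(4+2\ln\bigl(1+2D_N(F)/L\bigr)\Bigr).
  \]
\end{theorem}

As in \cite{leading}, the complexity of $F$ is naturally measured through $g(F)$.
Put
\[
  \FFF_t:=\bigl\{\tfrac12+t\bigl(g(F)-g(\tfrac12)\bigr):F\in\FFF\bigr\}.
\]
We write $\Reg^{\mathrm{sq}}_N$ for the minimax regret
under the quadratic loss with observations in $[0,1]$;
$\Reg_N$ and $\Lead_N$ refer to $\lambda$.

\begin{theorem}\label{thm:price}
  Assume (\ref{eq:curvature}),
  and let $\FFF$ be a non-empty class of exogenous strategies with values in $I_\gamma$.
  For all $N$ and $\epsilon\in(0,1]$,
  \begin{equation}\label{eq:general1}
    \Reg_N(\FFF)\le\Lead_N(\epsilon,\FFF)
    \le\frac L\epsilon\Bigl(\frac{2\Reg_N(\FFF)}{m\gamma}+\frac14\Bigr).
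  \end{equation}
  If $\epsilon\le m\gamma/(2L)$ and $t:=\epsilon/(m\gamma)$, then also
  \begin{equation}\label{eq:general2}
    \frac{m\gamma^2}{2\epsilon}\Reg^{\mathrm{sq}}_N(\FFF_t)
    \le\Lead_N(\epsilon,\FFF)
    \le\frac L\epsilon\Bigl(4\Reg^{\mathrm{sq}}_N(\FFF_t)+\frac14\Bigr).
  \end{equation}
\end{theorem}

Propositions \ref{prop:main} and \ref{prop:price} are the special case
$g(p)=2p-1$, $m=L=2$ (with $\gamma=1/4$ for the latter).

We now return to the setting of \cite[Theorem~1]{leading},
where we need neither (\ref{eq:curvature}) nor a margin.
Let $\HHH$ be an RKHS of real-valued functions of the situation,
with kernel $\mathbf{K}$ and finite embedding constant
$\ccc:=\sup_s\sqrt{\mathbf{K}(s,s)}$.
Let $\mathbf{K}_N:=(\mathbf{K}(s_i,s_j))_{i,j\le N}$ and
\[
  V_N(F):=\sum_{n=1}^N\bigl(g(\phi_n)-g(\mu_n)\bigr)^2.
\]
If $g$ is $L$-Lipschitz, then $V_N(F)\le2LD_N(F)$; see (\ref{eq:d-bounds}) below.

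\begin{theorem}\label{thm:RKHS}
  Predictor has a strategy such that, for all $N$ and all $F$ with $g(F)\in\HHH$,
  \begin{equation}\label{eq:old}
    |\Delta_N(F)|\le\frac{\sqrt{\ccc^2+1}}2
    \bigl(\|g(F)\|_{\HHH}+\max|g|\bigr)\sqrt{N+1}
  \end{equation}
  and, simultaneously for all $\rho\ge1$,
  \begin{equation}\label{eq:new}
    |\Delta_N(F)|\le C\bigl(\sqrt{U\Gamma}+B\Gamma\bigr).
  \end{equation}
  Here $C$ is a universal constant and
  \begin{gather*}
    U:=V_N(F)+\rho\|g(F)\|^2_{\HHH},
    \qquad
    B:=\max\bigl(2,|g(\phi_1)|,\dots,|g(\phi_N)|\bigr),\\
    \Gamma:=\ln\det(\mathbf{I}+\mathbf{K}_N/\rho)+\ln(N+1)+\ln\ln(\rho+B+U).
  \end{gather*}
\end{theorem}

Since $\sqrt{N+1}/2\le\sqrt N$,
(\ref{eq:old}) implies the bound of \cite[Theorem~1]{leading}.
The improvement is (\ref{eq:new}).
For example, if $\HHH$ has dimension $k$,
then $\ln\det(\mathbf{I}+\mathbf{K}_N)\le k\ln(1+\ccc^2N/k)$.
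For Lipschitz $g$ and fixed $F$ the defect is then
\begin{equation}\label{eq:finite}
  O\bigl(\sqrt{kD_N(F)\ln N}+k\ln N\bigr).
\end{equation}

\section{Strictly proper scoring rules}\label{sec:proper}

Now let $\mathbf{Y}=\{0,1\}$,
and extend $\lambda$ affinely in its first argument to $[0,1]$.
Suppose that $d(\mu,\phi):=\lambda(\mu,\phi)-\lambda(\mu,\mu)$
is positive for $\mu\ne\phi$, i.e., that $\lambda$ is strictly proper.
The slope is now $g(\mu):=\lambda(0,\mu)-\lambda(1,\mu)$,
which is minus the exposure of \cite{leading}.
For the log loss, $\lambda(1,\mu)=-\ln\mu$ and $\lambda(0,\mu)=-\ln(1-\mu)$,
we have $g(\mu)=\ln\frac{\mu}{1-\mu}$,
and $d$ is the Kullback--Leibler divergence.

\begin{theorem}\label{thm:proper}
  (a) Theorems \ref{thm:main}--\ref{thm:RKHS} hold as stated
  for continuous strictly proper scoring rules with $\mathbf{P}=[0,1]$.

  (b) Let $\lambda$ be the log loss and $\mathbf{P}=(0,1)$.
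  The conclusions of Theorems \ref{thm:main} and \ref{thm:price}
  hold with $m:=4$ and $L:=20\max(2,\ln(1/\gamma))$.
  Theorem \ref{thm:RKHS} holds with $V_N(F)$ replaced by $BD_N(F)$
  and with (\ref{eq:old}) replaced by
  \[
    |\Delta_N(F)|\le\frac{\sqrt{\ccc^2+1.8}}2\bigl(\|g(F)\|_{\HHH}+1\bigr)\sqrt{N+1}.
  \]
\end{theorem}

Thus the bounds of \cite[Theorems 2 and 3]{leading} are also retained,
with $N+1$ for $N$.
In part (b), the bound (\ref{eq:new}) depends only polynomially on the size $B$ of the log-odds.

We cannot allow an arbitrary $\mathbf{P}\subseteq[0,1]$ in part (a).
If $\sup\mathbf{P}<1$ and all observations are $1$,
then by (\ref{eq:cosines}) below the defects of two distinct constant strategies
differ by an amount linear in $N$.

\section{Jeffreys's law and earlier work}\label{sec:related}

Jeffreys's law, in Dawid's \cite{dawid} terminology,
says that successful prediction strategies agree with each other.
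Theorem \ref{thm:main} and the inequality $3\sqrt{\Lambda D}\le D/2+9\Lambda/2$ give
\[
  \tfrac12D_N(F)-6\Lambda
  \le\sum_{n=1}^N\lambda(y_n,\phi_n)-\sum_{n=1}^N\lambda(y_n,\mu_n)
  \le\tfrac32D_N(F)+6\Lambda.
\]
This is the law together with its converse, at the scale of the regret.
If $M$ has logarithmic regret to $F$,
the excess loss of $F$ is $O(\ln N)$ if and only if $D_N(F)=O(\ln N)$.
The version in \cite{leading} operates at the scale $\sqrt N$.

\subsection*{Offset Rademacher complexity}

The simulation also has a consequence for master strategies.
Let $\GGG$ be a non-empty class of functions $\mathbf{X}\to[-1/2,1/2]$,
and let $\Reg_N^{Y}(\GGG)$ be its minimax quadratic-loss regret
with observations and predictions in $[-Y,Y]$.
Put
\[
  \mathcal{O}_N(\GGG):=\sup\E\sup_{f\in\GGG}\sum_{n=1}^N
  \Bigl(4\sigma_n\bigl(f(x_n)-\nu_n\bigr)-\bigl(f(x_n)-\nu_n\bigr)^2\Bigr),
\]
where the $\sigma_n$ are independent uniform signs
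and the outer supremum is over all $x_n\in\mathbf{X}$ and $\nu_n\in[-1,1]$
that are functions of $\sigma_1,\dots,\sigma_{n-1}$.
Rakhlin and Sridharan \cite[Lemma~4]{RS} show that
\begin{equation}\label{eq:RS}
  \Reg^1_N(\GGG)\le\mathcal{O}_N(\GGG)\le\Reg^4_N(\GGG).
\end{equation}
Matching rates are known, up to logarithmic factors,
under assumptions on the growth of entropy or of a shattering dimension \cite{RS,JPR}.
In fact the two ends of (\ref{eq:RS}) are always within a constant factor of each other.

\begin{corollary}\label{cor:offset}
  For every such $\GGG$, all $N$, and all $Y\ge1$,
  we have $\Reg^Y_N(\GGG)\le8Y^2\Reg^1_N(\GGG)$.
  Hence $\Reg^1_N(\GGG)\le\mathcal{O}_N(\GGG)\le128\Reg^1_N(\GGG)$.
\end{corollary}

\subsection*{Related results and techniques}

The defect is a correlation between the residuals $y_n-\mu_n$ and a test function
(see (\ref{eq:cosines})).
Such correlations are now studied under the headings of
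multicalibration, outcome indistinguishability, and omniprediction.
Reductions of these problems to on-line learning are given by
Garg et al.\ \cite{GJRR}, Okoroafor et al.\ \cite{OKK},
and Farina and Perdomo \cite{FP};
the last of these is the closest in spirit to ours.
Kernel methods for vector observations appear in \cite{FPgen}.
The bounds obtained in this way are uniform over a class of tests,
and we have seen that a uniform bound on the defect cannot in general go below $\sqrt N$.
Liu, Luo, and Ratliff \cite{LLR} offset a second-order term against the divergence, as we do.
They obtain one-sided (regret) bounds for many loss functions at once.

Defensive forecasting with exponential supermartingales
is developed in \cite{VTS,VovkExperts,CKZV}.
For a countable class with a prior,
that technique readily gives a two-sided bound of our form,
with minus the logarithm of the prior weight in place of the regret.
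Our contribution is to replace the prior by an arbitrary master strategy,
and to prove the converse statements.
Mixing over learning rates is standard (see, e.g., \cite{KvE}).
The quadratic term in the proof of Lemma \ref{lem:DF}(b)
is that of Vovk's K29$^*$ algorithm \cite{K29},
and the weights in the proof of Proposition \ref{prop:two}
are those of the Prod algorithm \cite{CMS}.
Inequality (\ref{eq:new}) is an individual-sequence counterpart
of self-normalized martingale inequalities such as that of \cite{APS11};
for stochastic observations, regret bounds are converted into confidence sets in \cite{APS12}.

Running a learner on invented labels in order to produce experts
is an idea of Ben-David, P\'al, and Shalev-Shwartz \cite{BPS}.
Its randomized form leads to the fractional covers of \cite{Alon,BDR}.
Those constructions start from a mistake bound or a shattering dimension.
Lemma \ref{lem:mixture} starts from a regret bound
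and loses only a constant factor in it.

\section{Proofs}\label{sec:proofs}

We treat the settings of \S\ref{sec:bregman} and \S\ref{sec:proper} together,
so that Theorem \ref{thm:proper} is proved along with Theorems \ref{thm:main}--\ref{thm:RKHS}.
For a scoring rule put $\Psi(p):=-\lambda(p,p)=\max_\mu(-\lambda(p,\mu))$.
This is a strictly convex function with the continuous subgradient $g$.
Hence $\Psi'=g$ and $\lambda(y,\mu)=-\Psi(\mu)-g(\mu)(y-\mu)$.
In all cases we therefore have the identity on which \cite{leading} is based,
\begin{equation}\label{eq:cosines}
  \lambda(y,\mu)+d(\mu,\phi)-\lambda(y,\phi)=\bigl(g(\phi)-g(\mu)\bigr)(y-\mu),
\end{equation}
and $d(\mu,\phi)=\int_\mu^\phi(g(\phi)-g(p))\,dp$.
With $\delta:=g(\phi)-g(\mu)$, the integrand moves monotonically from $\delta$ to $0$, so
\begin{equation}\label{eq:d-bounds}
  d(\mu,\phi)\le\delta(\phi-\mu),
  \quad
  \frac m2(\phi-\mu)^2\le d(\mu,\phi)\le\frac{\delta^2}{2m},
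  \quad
  \frac{\delta^2}{2L}\le d(\mu,\phi).
\end{equation}
The middle pair uses only the lower bound in (\ref{eq:curvature}),
which holds for the log loss with $m=4$.
The last inequality uses only the upper bound.

\subsection*{Simulating a master strategy}

In this subsection we assume only the lower bound in (\ref{eq:curvature}).
Fix $\gamma\in(0,1/2)$ and put $\beta:=8/(m\gamma)$.
For $a\in\mathbf{P}$ let $\bar a$ be the point of $I_\gamma$ nearest to $a$.
For $|r|\le4/m$ let
\[
  \pi(a,r):=
  \begin{cases}
    a+r/\beta&\text{if $a\in I_\gamma$},\\
    0&\text{if $a>1-\gamma$},\\
    1&\text{if $a<\gamma$}.
  \end{cases}
\]
This number belongs to $[0,1]$, since $|r|/\beta\le\gamma/2$.

\begin{lemma}\label{lem:step}
  If $z$ is a random bit with mean $\pi(a,r)$, then for all $\phi\in I_\gamma$
  \[
    \E\exp\bigl(\beta(\lambda(z,a)-\lambda(z,\phi))\bigr)
    \ge\exp\bigl(r(g(\phi)-g(\bar a))\bigr).
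  \]
\end{lemma}

\begin{proof}
  By (\ref{eq:cosines}), the exponent on the left is
  \[
    X(z)=\beta d(\phi,a)+\beta\bigl(g(\phi)-g(a)\bigr)(z-\phi).
  \]
  Suppose $a\in I_\gamma$.
  Put $p:=a+r/\beta$ and $q:=\phi+r/\beta$; both lie in $I_{\gamma/2}$.
  Write $\E_p$ and $\E_q$ for expectations over a bit with mean $p$ and $q$,
  and $\mathrm{KL}$ for the Kullback--Leibler divergence.
  A change of measure and Jensen's inequality give
  \[
    \ln\E_pe^X\ge\E_qX-\mathrm{KL}(q\|p)
    =r\bigl(g(\phi)-g(a)\bigr)+\beta d(\phi,a)-\mathrm{KL}(q\|p).
  \]
  By $\ln x\le x-1$ and (\ref{eq:d-bounds}),
  \[
    \mathrm{KL}(q\|p)\le\frac{(q-p)^2}{p(1-p)}
    \le\frac4\gamma(\phi-a)^2\le\beta d(\phi,a),
  \]
  which settles this case.

  If $a>1-\gamma$, then $z=0$ and
  \[
    X(0)\ge\beta\bigl(g(a)-g(\phi)\bigr)\phi\ge\beta\gamma\,|g(\phi)-g(\bar a)|.
  \]
  This suffices, because $\beta\gamma\ge|r|$.
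  The case $a<\gamma$ is symmetric.
\end{proof}

Fix a strategy $M$, side information $x_1,x_2,\dots$,
and concave differentiable functions $h_1,h_2,\dots$ on $g(I_\gamma)$ with $|h_n'|\le4/m$.
The \emph{simulation} of $M$ is the following random process.
Having generated $z_1,\dots,z_{n-1}$, set
\[
  a_n:=M(x_1,z_1,\dots,x_{n-1},z_{n-1},x_n),
  \qquad
  \alpha_n:=g(\bar a_n),
\]
and draw a bit $z_n$ with conditional mean $\pi(a_n,h_n'(\alpha_n))$.
Notice that the distribution of $(\alpha_1,\dots,\alpha_n)$ has finite support
and is determined by $x_1,\dots,x_n$ and $h_1,\dots,h_{n-1}$.

\begin{lemma}\label{lem:mixture}
  For all $N$ and all $\phi_1,\dots,\phi_N\in I_\gamma$,
  \[
    \E\exp\Bigl(\sum_{n=1}^Nh_n(\alpha_n)\Bigr)
    \ge\exp\Bigl(\sum_{n=1}^Nh_n(g(\phi_n))-\beta R_N^M(\phi)\Bigr).
  \]
\end{lemma}

\begin{proof}
  Put
  $\xi_n:=h_n(\alpha_n)-h_n(g(\phi_n))+\beta(\lambda(z_n,a_n)-\lambda(z_n,\phi_n))$.
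  By Lemma \ref{lem:step} and the concavity of $h_n$,
  \[
    \ln\E\bigl(e^{\xi_n}\mid z_1,\dots,z_{n-1}\bigr)
    \ge h_n(\alpha_n)+h_n'(\alpha_n)\bigl(g(\phi_n)-\alpha_n\bigr)-h_n(g(\phi_n))\ge0.
  \]
  Hence $\E\exp(\xi_1+\dots+\xi_N)\ge1$.
  On every path,
  $\sum_n(\lambda(z_n,a_n)-\lambda(z_n,\phi_n))\le R^M_N(\phi)$,
  and the claim follows.
\end{proof}

\subsection*{Defensive forecasting against simulations}

For $\mu\in[0,1]$ and $v\in\mathbb{R}$ put
\[
  \psi_\mu(v):=\ln(1-\mu+\mu e^v)-\mu v,
  \qquad
  b(\mu,v):=\frac{e^v-1}{1-\mu+\mu e^v}.
\]
For $y\in[0,1]$, the inequality $e^{vy}\le1-y+ye^v$ gives
\begin{equation}\label{eq:bet}
  \exp\bigl(v(y-\mu)-\psi_\mu(v)\bigr)\le1+b(\mu,v)(y-\mu).
\end{equation}

The master strategies may be designed for a loss function $\lambda_0$ different from $\lambda$;
it will always be $\lambda$ itself or the quadratic loss.
Let $g_0,m_0,\gamma_0$, and $\beta_0=8/(m_0\gamma_0)$
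be the slope and the parameters of the previous subsection for $\lambda_0$.
A \emph{test} is a quadruple $(M,u,\eta,w)$,
where $M$ is a prediction strategy for $\lambda_0$,
$|u|\le4/m_0$, $\eta\in\mathbb{R}$, and $w>0$.

\begin{lemma}\label{lem:DF}
  Consider a finite or countable family of tests
  in which the weights $w$ sum to at most $1$,
  the numbers $\eta$ are bounded, and at least one $\eta$ is positive.

  (a) Predictor can ensure that,
  for every test, all $N$ and $F$,
  and all $p_1,\dots,p_N\in I_{\gamma_0}$ satisfying $ug_0(p_n)=\eta g(\phi_n)$,
  \begin{equation}\label{eq:DF}
    \eta\Delta_N(F)\le\sum_{n=1}^N\psi_{\mu_n}\bigl(\eta(g(\phi_n)-g(\mu_n))\bigr)
    +\beta_0R^M_N(p)+\ln\frac1w,
  \end{equation}
  where $R^M_N$ is computed for $\lambda_0$.

  (b) Let $G>0$,
  $\Phi_n(\mu):=(g(\mu)/G,\mathbf{K}(s_n,\cdot))\in\mathbb{R}\times\HHH$,
  and suppose that $\mu(1-\mu)\|\Phi_n(\mu)\|^2$ never exceeds a constant $\kappa>0$.
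  Predictor can ensure (\ref{eq:DF}) with $\ln\frac{N+1}w$ in place of $\ln\frac1w$,
  together with
  \[
    \|S_N\|^2\le\kappa(N+1),
    \qquad
    S_N:=\sum_{n=1}^N(y_n-\mu_n)\Phi_n(\mu_n).
  \]
\end{lemma}

\begin{proof}
  (a) For each test consider the simulation of $M$ (for $\lambda_0$) with
  \[
    h_n(\alpha):=v(y_n-\mu_n)-\psi_{\mu_n}(v),
    \qquad v:=u\alpha-\eta g(\mu_n).
  \]
  This function is concave.
  Its derivative, $u\bigl(y_n-\mu_ne^v/(1-\mu_n+\mu_ne^v)\bigr)$,
  is at most $4/m_0$ in absolute value.
  Predictor will use only expectations over the simulation,
  so in each play $\mu_n$, $y_n$, and $h_n$ are non-random.

  Let $W_n:=\sum w\E\exp(\sum_{i\le n}h_i(\alpha_i))$,
  the outer sum being over the tests; thus $W_0\le1$.
  Suppose $W_{n-1}<\infty$.
  By (\ref{eq:bet}), $W_n-W_{n-1}\le T_n(\mu_n)(y_n-\mu_n)$, where
  \[
    T_n(\mu):=\sum w\E\Bigl(
      b\bigl(\mu,u\alpha_n-\eta g(\mu)\bigr)\exp\sum_{i<n}h_i(\alpha_i)
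    \Bigr).
  \]
  The function $T_n$ is known before $\mu_n$ is chosen.
  On each compact subset of $\mathbf{P}$ the factor $b$ is bounded uniformly over the tests,
  so the series converges uniformly there and $T_n$ is continuous.

  Let $\mu_n$ be a zero of $T_n$ if there is one.
  If $\mathbf{P}=[0,1]$ and there is none,
  take $\mu_n=1$ when $T_n>0$ and $\mu_n=0$ when $T_n<0$.
  For the log loss a zero always exists.
  Indeed, $-1/(1-\mu)\le b\le1/\mu$ for all tests.
  For a test with $\eta>0$, the formula $1/b=\mu+1/(e^v-1)$
  shows that $b\to\infty$ as $\mu\to0$ and $b\to-\infty$ as $\mu\to1$.
  So $T_n$ has the same limits.

  In all cases $T_n(\mu_n)(y_n-\mu_n)\le0$, and by induction $W_N\le1$.
  Lemma \ref{lem:mixture} now gives
  $\sum_nh_n(g_0(p_n))\le\beta_0R^M_N(p)+\ln(1/w)$ for each test.
  By (\ref{eq:cosines}), this is (\ref{eq:DF}).

  (b) Let $Q_n:=\|S_n\|^2-\sum_{i\le n}\mu_i(1-\mu_i)\|\Phi_i(\mu_i)\|^2$.
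  Since $y^2\le y$, we have $(y-\mu)^2-\mu(1-\mu)\le(1-2\mu)(y-\mu)$.
  Therefore $Q_n-Q_{n-1}\le\tilde T_n(\mu_n)(y_n-\mu_n)$, where
  \[
    \tilde T_n(\mu):=2\langle S_{n-1},\Phi_n(\mu)\rangle+(1-2\mu)\|\Phi_n(\mu)\|^2.
  \]
  This function is continuous.
  For the log loss the term $(1-2\mu)g(\mu)^2/G^2$ dominates near $0$ and $1$,
  so $\tilde T_n$ has the same infinite limits as $T_n$.
  Choosing $\mu_n$ as before, but for $T_n+\tilde T_n/\kappa$,
  we obtain $W_N+Q_N/\kappa\le1$.
  As $Q_N\ge\|S_N\|^2-\kappa N$, it follows that $W_N+\|S_N\|^2/\kappa\le N+1$.
  This gives both claims.
\end{proof}

The next lemma relates the sum in (\ref{eq:DF}) to $D_N(F)$.

\begin{lemma}\label{lem:psi}
  Let $\delta:=g(\phi)-g(\mu)$.
  Then $\psi_\mu(\eta\delta)\le\eta^2\delta^2/8$,
  and this is at most $L\eta^2d(\mu,\phi)/4$ if $g$ is $L$-Lipschitz.
  For the log loss, if $B\ge\max(2,|g(\phi)|)$ and $|\eta|\le1/(2B)$, then
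  \[
    \psi_\mu(\eta\delta)\le5B\eta^2d(\mu,\phi)
    \qquad\text{for all $\mu\in(0,1)$}.
  \]
\end{lemma}

\begin{proof}
  We have $\psi_\mu(v)=\int_0^v(v-s)q(s)\,ds$,
  where $q:=\psi_\mu''\le1/4$ is the variance of a bit.
  Together with (\ref{eq:d-bounds}), this gives the first statement.

  For the log loss, $1-\mu+\mu e^\delta=(1-\mu)/(1-\phi)$,
  whence $d(\mu,\phi)=\psi_\mu(\delta)$.
  Replacing $(\mu,\phi)$ by $(1-\mu,1-\phi)$ if necessary, we may assume $\delta\ge0$.
  Here $q(s)=\frac14\cosh^{-2}((g(\mu)+s)/2)$,
  and so $e^{-|s|}\le q(s)/q(0)\le e^{|s|}$.

  If $\delta\le2B$, then $|\eta\delta|\le1$ and
  \[
    \psi_\mu(\eta\delta)\le\frac e2q(0)\eta^2\delta^2,
    \qquad
    \psi_\mu(\delta)\ge q(0)(\delta-1+e^{-\delta})\ge\frac{q(0)\delta^2}{2+\delta}.
  \]
  (The last step holds because $\delta-2+(2+\delta)e^{-\delta}$ vanishes at $0$ and increases.)
  It remains to note that $e(1+B)\le5B$.

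  If $\delta>2B$, then $g(\mu)+\delta/2=g(\phi)-\delta/2<0$,
  so $q$ increases on $(-\infty,\delta/2]$.
  Since $|\eta|\le1/4$,
  \[
    \psi_\mu(\eta\delta)\le\frac{q(\delta/4)\eta^2\delta^2}2,
    \qquad
    \psi_\mu(\delta)\ge\int_{\delta/4}^{\delta/2}(\delta-s)q(s)\,ds
    \ge\frac{q(\delta/4)\delta^2}8.
  \]
  In this case $\psi_\mu(\eta\delta)\le4\eta^2d(\mu,\phi)$.
\end{proof}

In the setting of Theorems \ref{thm:main} and \ref{thm:price},
including their log-loss versions,
the sum in (\ref{eq:DF}) is therefore at most $L\eta^2D_N(F)/4$ whenever $|\eta|\le4/L$.
Suppose the family contains both $(M,u,\eta,w)$ and $(M,-u,-\eta,w)$,
with $\eta=4\epsilon/L$ and $\epsilon\in(0,1]$.
Then Lemma \ref{lem:DF}(a) gives, for $p$ as in that lemma,
\begin{equation}\label{eq:pair}
  |\Delta_N(F)|\le\epsilon D_N(F)
  +\frac L{4\epsilon}\Bigl(\beta_0R^M_N(p)+\ln\frac1w\Bigr).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}}

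Take $\lambda_0=\lambda$, $m_0=m$, and $\gamma_0=\gamma$.
For $j=0,1,\dots$ use the two tests with the given $M$,
\[
  u=\eta=\pm\frac{4\cdot2^{-j}}L,
  \qquad
  w=w_j:=\frac1{2(j+1)(j+2)}.
\]
They satisfy $|u|\le4/m$, since $m\le L$.
Write $D:=D_N(F)$ and $\ell:=\ln(1+2D/L)$.
Let $j\ge0$ be the smallest integer with $4^j\Lambda\ge D$.
As $\Lambda\ge L/2$, we have $j\le1+\ell$,
and so $1/w_j\le2(2+\ell)(3+\ell)\le(4+2\ell)^2$.
Inequality (\ref{eq:pair}) with $p_n=\phi_n$ and $\epsilon=2^{-j}$ gives
\[
  |\Delta_N(F)|\le2^{-j}D+2^j\Lambda.
\]
The first term is at most $\sqrt{\Lambda D}$.
The second equals $\Lambda$ if $j=0$ and is less than $2\sqrt{\Lambda D}$ otherwise.
\qed

\subsection*{Proof of Theorem \ref{thm:price}}

The lower bound in (\ref{eq:general1}) holds because
$\Delta_N-D_N\le|\Delta_N|-\epsilon D_N$.
For the upper bound, let $M$ be a nearly minimax master strategy for $\FFF$,
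and apply (\ref{eq:pair}) with $\lambda_0=\lambda$, $\beta_0=8/(m\gamma)$,
$u=\eta$, $w=1/2$, and $p_n=\phi_n$.

For (\ref{eq:general2}) we may assume $g(1/2)=0$,
as subtracting a constant from $g$ does not affect (\ref{eq:cosines}).
Then $|g|\le L/2$ on $I_\gamma$.
Since $t\le1/(2L)$, the strategies in $\FFF_t$ take values in $I_{1/4}$.
Let $\lambda_0$ be the quadratic loss,
with $g_0(p)=2p-1$, $m_0=2$, $\gamma_0=1/4$, and $\beta_0=16$.
Let $M$ be a nearly minimax master strategy for $\FFF_t$.
The upper bound follows from (\ref{eq:pair}) with
$u=\eta/(2t)=2m\gamma/L\le1$, $w=1/2$, and $p_n=\frac12+tg(\phi_n)$.

For the lower bound, take a strategy that always ensures
$|\Delta_N(F)|-\epsilon D_N(F)\le A$ for all $F\in\FFF$.
We build from it a randomized master strategy for $\FFF_t$,
whose observations we denote by $z_n\in[0,1]$.
Pass $x_n$ to the given strategy, receive $\mu_n$,
and predict $a_n:=\frac12+tg(\bar\mu_n)$,
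where the bar denotes the nearest point of $I_\gamma$.
After seeing $z_n$, pass to the given strategy a random bit $y_n$.
Its conditional mean is $\mu_n+\gamma(z_n-a_n)$ if $\mu_n\in I_\gamma$,
is $0$ if $\mu_n>1-\gamma$, and is $1$ if $\mu_n<\gamma$.

Drop the index $n$, let $\phi\in I_\gamma$, and put $\delta:=g(\phi)-g(\bar\mu)$.
We claim that, with $\E$ the conditional expectation over $y$,
\begin{equation}\label{eq:converse}
  \E\bigl((g(\phi)-g(\mu))(y-\mu)\bigr)-\epsilon d(\mu,\phi)
  \ge\gamma\delta(z-a)-\frac{\epsilon\delta^2}{2m}.
\end{equation}
For $\mu\in I_\gamma$ this follows from $d(\mu,\phi)\le\delta^2/(2m)$.
For $\mu>1-\gamma$, the first inequality in (\ref{eq:d-bounds}) and $\epsilon\le1$
show that the left-hand side is at least
$(g(\mu)-g(\phi))\phi\ge\gamma|\delta|$, which suffices.
The case $\mu<\gamma$ is symmetric.

Since $t=\epsilon/(m\gamma)$, the right-hand side of (\ref{eq:converse}) equals
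\[
  \frac{m\gamma^2}{2\epsilon}\Bigl((z-a)^2-\bigl(z-\tfrac12-tg(\phi)\bigr)^2\Bigr).
\]
Fix $x_1,z_1,\dots,x_N,z_N$ and $F\in\FFF$.
The $\phi_n$ are non-random, because $F$ is exogenous.
Summing (\ref{eq:converse}) over $n$ and taking expectations,
we find that the expected regret to $\frac12+tg(F)$ is at most $2\epsilon A/(m\gamma^2)$.
Finally, $\E a_n$ is a function of $x_1,z_1,\dots,x_{n-1},z_{n-1},x_n$.
By convexity, the deterministic strategy that predicts $\E a_n$
satisfies the same regret bound.
\qed

\subsection*{Proof of Theorem \ref{thm:RKHS}}

We use the kernel version of the Vovk--Azoury--Warmuth forecaster \cite{GKV}.
For a parameter $\rho>0$, arbitrary inputs $s_1,\dots,s_N$,
and arbitrary observations in $[-Y,Y]$,
its quadratic-loss regret to any $f\in\HHH$ is at most
\[
  \rho\|f\|_{\HHH}^2+Y^2\ln\det(\mathbf{I}+\mathbf{K}_N/\rho).
\]
Let $M_k$ apply this forecaster with parameter $2^k$ to the observations $z_n-1/2$,
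add $1/2$ to its output, and clip the result to $[0,1]$;
clipping does not increase the loss.
As side information $M_k$ receives the actual situation $s_n$,
which is known at the start of round $n$.

Let $\lambda_0$ be the quadratic loss, with $m_0=2$, $\gamma_0=1/4$, and $\beta_0=16$.
Apply Lemma \ref{lem:DF}(b) to the tests
$(M_k,2\sigma,2^{-j}\sigma,w_{jk})$, where $\sigma=\pm1$, $j,k\ge0$, and
\[
  1/w_{jk}:=2(j+1)(j+2)(k+1)(k+2).
\]
Take $G=\max|g|$ and $\kappa=(\ccc^2+1)/4$.
For the log loss take instead $G=1$ and $\kappa=(\ccc^2+1.8)/4$,
using the bound $4\mu(1-\mu)g(\mu)^2\le1.8$ from \cite{leading}.
Put $\theta:=g(F)$.
By (\ref{eq:cosines}), $\Delta_N(F)=\langle S_N,(-G,\theta)\rangle$.
The Cauchy--Schwarz inequality gives (\ref{eq:old}) and its log-loss version.

To prove (\ref{eq:new}), choose $k$ with $\rho\le2^k<2\rho$
and the smallest $j$ with $2^j\ge\max(2B,\sqrt{U/\Gamma})$.
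The numbers $p_n:=\frac12+2^{-j}\theta(s_n)/4$ lie in $I_{1/4}$
and satisfy $2g_0(p_n)=2^{-j}g(\phi_n)$.
The regret bound with $f=2^{-j}\theta/4$ and $Y=1/2$ gives
\[
  16R_N^{M_k}(p)\le2\rho\,4^{-j}\|\theta\|_{\HHH}^2+4\ln\det(\mathbf{I}+\mathbf{K}_N/\rho).
\]
By Lemma \ref{lem:psi}, the sum in (\ref{eq:DF}) is at most $4^{-j}V_N(F)/8$;
for the log loss it is at most $5\cdot4^{-j}BD_N(F)$.
Using both signs, we obtain
\[
  |\Delta_N(F)|\le5\cdot2^{-j}U+2^j\bigl(4\Gamma+\ln(1/w_{jk})\bigr).
\]
Now $\Gamma\ge\ln2+\ln\ln(\rho+B+U)\ge\ln2$.
Hence $j$ and $k$ are $O(\ln(\rho+B+U))$, and $\ln(1/w_{jk})=O(\Gamma)$,
with universal constants.
It remains to use $2^{-j}U\le\sqrt{U\Gamma}$ and $2^j\le4B+2\sqrt{U/\Gamma}$.
\qed

\subsection*{Proof of Proposition \ref{prop:margin}}

Let $J:=\lceil4/\gamma^2\rceil$, and split the rounds into $k$ blocks of length $J+1$.
There are two options in each block.
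Option 1 predicts $\gamma$ on the first $J$ rounds and $1/4$ on the last.
Option 2 predicts $2\gamma$ on the first $J$ rounds and $3/4$ on the last.
The class $\FFF$ consists of the $2^k$ ways of choosing an option for each block,
so it suffices to consider one block.

\emph{Leading.}
Let $\epsilon=1/8$ and $z:=3\gamma/2$.
On the first $J$ rounds Reality plays $y=\mu+\epsilon(z-\mu)$.
For either option, each of these rounds contributes to $\Delta_N-\epsilon D_N$ the amount
\[
  2(\phi-\mu)(y-\mu)-\epsilon(\phi-\mu)^2
  =\epsilon\bigl((z-\mu)^2-(z-\phi)^2\bigr)\ge-\epsilon\gamma^2/4.
\]
On the last round, if $\mu\le1/2$, Reality plays $y=1$ and we select option 2.
The contribution is at least $(3/4-\mu)(5/4-\mu)\ge3/16$.
If $\mu>1/2$, we use $y=0$ and option 1, with the same result.
The total for the block is at least $3/16-(4+\gamma^2)/32\ge1/20$.

\emph{Mastering.}
Put $\eta:=1/(8\gamma)$ and $v_i(\mu):=\eta(i\gamma-\mu)$ for $i=1,2$.
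Start the block with weights $w_1=w_2=1$.
On each of the first $J$ rounds predict a zero $\mu\in[\gamma,2\gamma]$
of $\sum_iw_ib(\mu,v_i(\mu))$;
this function is positive at $\gamma$ and negative at $2\gamma$.
Then multiply $w_i$ by $\exp(v_i(y-\mu)-\psi_\mu(v_i))$.
By (\ref{eq:bet}), $w_1+w_2\le2$ throughout.
Since $|v_i|\le1/8$,
\[
  \psi_\mu(v_i)\le\mu(e^{v_i}-1-v_i)\le2\gamma v_i^2.
\]
Let $\Delta^i$ and $D^i$ be the defect and the cumulative divergence
of option $i$ over these $J$ rounds.
Then $\eta\Delta^i/2\le2\gamma\eta^2D^i+\ln2$.
So the regret to option $i$ is
\[
  \Delta^i-D^i\le16\gamma\ln2-D^i/2\le12\gamma-D^i/2.
\]
As $D^1+D^2\ge J\gamma^2/2\ge2$, one of the options has $D^i\ge1$.
On the last round copy the other option.
The losses of the two options on that round differ by at most $1/2$,
so the regret to each over the block is at most $12\gamma$.
\qed

\subsection*{Proof of Proposition \ref{prop:two}}

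Index the two copies of $M$ by $\sigma=\pm1$.
Let $a_n^\sigma$ be $3/\epsilon$ times the prediction of copy $\sigma$.
This copy is given the observation $(\epsilon/3)Z_n^\sigma$, where
$Z_n^\sigma:=\mu_n+\sigma(y_n-\mu_n)/\epsilon$;
the observation has norm at most $(\epsilon+2)/3\le1$.
Keep weights $w^\sigma$, initially $1$,
and after round $n$ multiply $w^\sigma$ by $1+\xi_n^\sigma$, where
\[
  \xi_n^\sigma:=\frac{\epsilon\sigma}{16}\langle a_n^\sigma-\mu_n,y_n-\mu_n\rangle
  \in[-1/2,1/2].
\]
To choose $\mu_n$, put $v:=w^+a_n^+-w^-a_n^-$ and $c:=w^+-w^-$.
If $\|v\|<c$, let $\mu_n:=v/c$.
Otherwise let $\mu_n$ be a unit vector with $v=\|v\|\mu_n$.
In both cases $\langle v-c\mu_n,y_n-\mu_n\rangle\le0$,
so $w^++w^-$ never exceeds $2$.

For a sequence $f$ of vectors put
\begin{align*}
  E^\sigma(f)
  &:=\sum_{n=1}^N\bigl(2\sigma\langle f_n-\mu_n,y_n-\mu_n\rangle-\epsilon\|f_n-\mu_n\|^2\bigr)\\
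  &\phantom{:}=\epsilon\sum_{n=1}^N\bigl(\|Z_n^\sigma-\mu_n\|^2-\|Z_n^\sigma-f_n\|^2\bigr).
\end{align*}
We have $\ln(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$,
and $(\xi_n^\sigma)^2\le\epsilon^2\|a_n^\sigma-\mu_n\|^2/64$.
Hence $w^\sigma\le2$ implies $E^\sigma(a^\sigma)\le32(\ln2)/\epsilon\le23/\epsilon$.
By the second expression for $E^\sigma$, the regret bound for $M$ gives
$E^\sigma(\phi)-E^\sigma(a^\sigma)\le\epsilon(3/\epsilon)^2R=9R/\epsilon$.
Finally, $E^\sigma(\phi)=\sigma\Delta_N(F)-\epsilon D_N(F)$.
\qed

\subsection*{Proof of Corollary \ref{cor:offset}}

Let $\FFF:=\{(1+f)/2:f\in\GGG\}$ and $t:=1/Y$.
By rescaling, it suffices to show that
$\Reg_N(t\circ\FFF)\le8\Reg_N(\FFF)$ for the quadratic loss on $[0,1]$.
Simulate a nearly minimax master strategy $M$ for $\FFF$,
with $g(p)=2p-1$, $m=2$, $\gamma=1/4$, $\beta=16$, and
\[
  h_n(\alpha):=-2\bigl(y_n-(1+t\alpha)/2\bigr)^2.
\]
These functions are concave and $|h_n'|\le2$.
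The quadratic loss is $2$-mixable \cite{VovkStat}:
for each random $p\in[0,1]$ there is $\mu\in[0,1]$
with $e^{-2(y-\mu)^2}\ge\E e^{-2(y-p)^2}$ for all $y\in[0,1]$.
Choose $\mu_n$ in this way for $p=(1+t\alpha_n)/2$,
under the distribution of the simulation reweighted by $\exp\sum_{i<n}h_i(\alpha_i)$.
Multiplying over $n$ gives
\[
  \exp\Bigl(-2\sum_{n=1}^N(y_n-\mu_n)^2\Bigr)\ge\E\exp\sum_{n=1}^Nh_n(\alpha_n).
\]
By Lemma \ref{lem:mixture}, the regret to $\frac12+t(F-\frac12)$ is at most $8R^M_N(\phi)$.
The second statement follows from the first and (\ref{eq:RS}).
\qed

\section{Conclusion}\label{sec:conclusion}

For benchmark strategies that keep away from the boundary,
leading with a fixed relative error is no harder than mastering, up to constants.
Near the boundary it can be much harder,
and we do not know what quantity replaces the minimax regret there.
The strategies in Proposition \ref{prop:margin} depend on the number of the round;
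is a similar separation possible for strategies that depend only on $x_n$?

Two further questions remain open.
Our conversion for arbitrary classes takes exponential time,
and it would be useful to know whether polynomially many runs of the master strategy suffice.
Also, Theorems \ref{thm:main} and \ref{thm:price} are one-dimensional,
whereas Proposition \ref{prop:two} is dimension-free
but needs a master strategy for a shrunken class.
How does the price of leading an arbitrary class of vector-valued strategies
depend on the dimension?

\end{document}
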